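\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for the Multiobjective Proximal Gradient Method with an Explicit Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of a theorem of Bello-Cruz, Melo, Prudente, and Serra: for convex composite multiobjective problems, their proximal gradient method with an explicit line search converges to a weakly Pareto optimal point, with no Lipschitz condition on the gradients. The proof applies one inequality for the proximal subproblem three times. It sums no error terms and does not use the continuity of the solution map of the subproblem. As a result, the nonsmooth terms need only be lower semicontinuous, and their domains need not be closed. The ${\cal O}(1/\varepsilon)$ iteration-complexity bound follows in a few lines, with a smaller constant.
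\end{abstract}

\section{Introduction}

In a multiobjective problem, several criteria are to be made small by a single decision vector. Collecting them in a map $F=(F_1,\ldots,F_m):\RR^n\to(\RR\cup\{+\infty\})^m$, we write the problem as
\begin{equation}\label{eq:prob}
\min_{x\in\RR^n}F(x).
\end{equation}
We are concerned with the convex composite case
\begin{equation}\label{eq:comp}
F_j=G_j+H_j,\qquad j=1,\ldots,m,
\end{equation}
in which both summands are convex, $G_j$ is continuously differentiable, and $H_j$ may be nonsmooth and take the value $+\infty$. Convex constraints and worst-case formulations of problems with uncertain data both fit this format; see \cite{TFY19}.

Descent methods for \eqref{eq:prob} include the steepest descent method \cite{FS00,DS05}, the proximal point method \cite{BIS05} and, for the structure \eqref{eq:comp}, the proximal gradient method of Tanabe, Fukuda, and Yamashita \cite{TFY19}. Building on the scalar work \cite{BN16}, Bello-Cruz, Melo, Prudente, and Serra \cite{BMPS} designed a variant of the last method that solves a single subproblem at each iteration and backtracks only on the functions $G_j$. Their main result \cite[Theorem~4.4]{BMPS} says that, under a standard completeness assumption on the image of $F$, the whole sequence of iterates converges to a weakly Pareto optimal point. (All numbering and comparisons refer to the arXiv version of \cite{BMPS}.) Related methods have been analyzed under Lipschitz conditions \cite{CTY23,FTY26} or H\"older conditions \cite{MIY26} on the gradients; this theorem assumes neither.

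The proof in \cite{BMPS} derives a five-term recursion for the squared distance to a comparison point, extracts a descent estimate from it, shows that the resulting errors are summable, and invokes the quasi-Fej\'er lemma of \cite{BDIS95}. A case analysis on the limiting behavior of the step sizes then produces a subsequence of directions tending to zero. Finally, the limit is identified through the continuity of the solution map of the subproblem, a result imported from \cite[Lemma~3.2]{TFY19}. The corresponding step in \cite[Lemma~3.2]{CTY23} rests on the same result.

Our purpose is to prove the theorem more simply, for the same algorithm and the same range of parameters. There are two main changes. (i) We measure progress by the optimal value of the subproblem, rather than by the length of the direction. This one number controls both the decrease of $\sum_jF_j$ and the increase of the squared distance. It cancels when the two estimates are added, and a monotone sequence remains. (ii) We identify the limit by subtracting two values of the model before letting $k\to\infty$. The terms $H_j(x^k)$ then cancel, and no stability theory for the subproblem is needed. The second change also extends the theorem to lower semicontinuous $H_j$, for which the solution map can be discontinuous (Remark~\ref{rem:example}). In addition, a single estimate replaces the case analysis on the step sizes.

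The ingredients have clear precedents. Lemma~\ref{lem:three} is the classical three-point inequality; see \cite{CT93}. For $m=1$, Salzo \cite{Sal17} related line searches on the smooth part to the Armijo-type rule of Tseng and Yun \cite{TY09}, combined sufficient decrease with a distance estimate, and treated lower semicontinuous terms by working at the proximal points. His analysis is the closest to ours. Our monotone sequence expresses the quasi-Fej\'er idea of \cite{BDIS95} in a case where the errors telescope. The estimate for a failed trial step, Lemma~\ref{lem:test}(ii), is taken from the proof in \cite{BMPS} and is reproved here. The elementary inequality \eqref{eq:max} behind the second cancellation has been used for multiobjective rate estimates, for instance in \cite{TFY23}.

Section~\ref{sec:prelim} fixes the notation and proves the three-point inequality. Section~\ref{sec:alg} recalls the algorithm and examines its line search. The convergence theorem is proved in Section~\ref{sec:conv} and the complexity bound in Section~\ref{sec:compl}. Section~\ref{sec:concl} closes the paper.

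\section{Preliminaries}\label{sec:prelim}

Throughout, $\NN=\{0,1,2,\ldots\}$, the norm is Euclidean, and $j$ ranges over $\{1,\ldots,m\}$. The relations $a\preceq b$ and $a\prec b$ mean, respectively, $a_j\le b_j$ and $a_j<b_j$ for every $j$. We let $\dom(F)$ be the set on which all the $F_j$ are finite. For $a,b\in\RR^m$,
\begin{equation}\label{eq:max}
\max_j a_j-\max_j b_j\le\max_j\,(a_j-b_j).
\end{equation}
A differentiable convex function $\phi:\RR^n\to\RR$ satisfies the gradient inequality $\nabla\phi(x)^\top(u-x)\le\phi(u)-\phi(x)$ for all $x$ and $u$.

\begin{definition}
We call $\bar x\in\dom(F)$ weakly Pareto optimal for \eqref{eq:prob} if no $u$ satisfies $F(u)\prec F(\bar x)$, that is, if $\max_j\,(F_j(u)-F_j(\bar x))\ge0$ for all $u\in\dom(F)$.
\end{definition}

The next lemma contains all that we need to know about proximal subproblems.

\begin{lemma}\label{lem:three}
Let $\phi:\RR^n\to\RR\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, let $x\in\RR^n$, and let $\alpha>0$. Then $q:=\phi+\frac1{2\alpha}\|\cdot-x\|^2$ has a unique minimizer $p$, and
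$$q(u)\ge q(p)+\frac1{2\alpha}\|p-u\|^2,\qquad\forall u\in\RR^n.$$
\end{lemma}

\begin{proof}
As $\phi$ has an affine minorant, $q$ is coercive. Being lower semicontinuous, it has a minimizer $p$. For $s\in(0,1)$, convexity of $\phi$ and expansion of the square give
$$q(p)\le q\big((1-s)p+su\big)\le(1-s)q(p)+sq(u)-\frac{s(1-s)}{2\alpha}\|p-u\|^2.$$
Subtract $(1-s)q(p)$, divide by $s$, and let $s\to0$. This proves the inequality, which implies uniqueness.
\end{proof}

\section{Algorithm}\label{sec:alg}

The following hypothesis is in force from now on.

\vspace{8pt}
\noindent{\bf General Assumption:} {\it In \eqref{eq:comp}, each $G_j:\RR^n\to\RR$ is convex and continuously differentiable, each $H_j:\RR^n\to\RR\cup\{+\infty\}$ is convex and lower semicontinuous, and $\dom(F)\ne\emptyset$.}
\vspace{8pt}

This covers the setting of \cite{BMPS}, where each $H_j$ is convex and continuous on its domain and $\dom(F)$ is nonempty and closed. Indeed, in that setting, resetting every $H_j$ to $+\infty$ outside $\dom(F)$ makes it lower semicontinuous and keeps it convex. It alters neither the algorithm, nor the assumptions made below, nor the weakly Pareto optimal points.

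For $x\in\dom(F)$ and $\alpha>0$, the method uses the model
$$\psi_x(u):=\max_j\left(\nabla G_j(x)^\top(u-x)+H_j(u)-H_j(x)\right)$$
and the subproblem
\begin{equation}\label{eq:sub}
\theta_\alpha(x):=\min_{u\in\RR^n}\Big\{\psi_x(u)+\frac1{2\alpha}\|u-x\|^2\Big\}.
\end{equation}
By Lemma~\ref{lem:three}, the minimum is attained at a unique point $p_\alpha(x)\in\dom(F)$. Note that $\psi_x(x)=0$ and, by the gradient inequality,
\begin{equation}\label{eq:minor}
\psi_x(u)\le\max_j\,\big(F_j(u)-F_j(x)\big),\qquad\forall u\in\dom(F).
\end{equation}

Two terms will shorten the description of the algorithm of \cite{BMPS}. Given the iterate $x^k$ and the direction $d^k$, we say that the index $j$ {\it passes} at $t\in(0,1]$ if
\begin{equation}\label{eq:test}
G_j(x^k+td^k)\le G_j(x^k)+t\nabla G_j(x^k)^\top d^k+t\frac\gamma2\|d^k\|^2,
\end{equation}
and that it {\it fails} at $t$ otherwise. To {\it reject} $t$ is to replace it by any number in $[\tau_1t,\tau_2t]$.

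\vspace{12pt}
\hrule
\vspace{0.1cm}
\noindent{\bf Multiobjective Proximal Gradient (MPG) algorithm \cite{BMPS}}
\vspace{0.1cm}
\hrule
\begin{description}
\item[Step 0.] Choose $x^0\in\dom(F)$, $\alpha>0$, $0<\gamma<2/\alpha$, and $0<\tau_1<\tau_2<1$. Put $k=0$.
\item[Step 1.] Solve \eqref{eq:sub} at $x^k$, and put $p^k:=p_\alpha(x^k)$, $\theta_k:=\theta_\alpha(x^k)$, and $d^k:=p^k-x^k$.
\item[Step 2.] Terminate if $\theta_k=0$.
\item[Step 3.] Pick an index $j_k^*$ maximizing $\nabla G_j(x^k)^\top d^k$, and start from $t=1$.
\begin{description}
\item[Step 3.1.] While $j_k^*$ fails at $t$, reject $t$.
\item[Step 3.2.] If $F(x^k+td^k)\preceq F(x^k)$, skip to Step~4. If not, reject $t$.
\item[Step 3.3.] While some index fails at $t$, reject $t$.
\end{description}
\item[Step 4.] Put $t_k:=t$ and $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step~1.
\end{description}
\hrule
\vspace{8pt}

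All trial points lie in the convex set $\dom(F)$. Lemma~\ref{lem:three} with $\phi=\psi_{x^k}$ yields the inequality on which the analysis rests:
\begin{equation}\label{eq:key}
\|p^k-u\|^2\le\|x^k-u\|^2+2\alpha\big(\psi_{x^k}(u)-\theta_k\big),\qquad\forall u\in\dom(F).
\end{equation}
Its first use is with $u=x^k$, which gives
\begin{equation}\label{eq:dtheta}
0\le\frac{\|d^k\|^2}{2\alpha}\le-\theta_k.
\end{equation}
Since $\psi_{x^k}(x^k)=0$, it follows that $\theta_k=0$ exactly when $d^k=0$. We next record what each outcome of the test \eqref{eq:test} implies. Set
$$\sigma:=\min\{1,\,2-\alpha\gamma\}>0.$$

\begin{lemma}\label{lem:test}
At iteration $k$, let $t\in(0,1]$ and let $j$ be any index.
\begin{itemize}
\item[\bf(i)] If $j$ passes at $t$, then $F_j(x^k+td^k)\le F_j(x^k)+\sigma t\theta_k$.
\item[\bf(ii)] If $j$ fails at $t$, then $\frac\gamma2\|d^k\|<\|\nabla G_j(x^k+td^k)-\nabla G_j(x^k)\|$.
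\end{itemize}
\end{lemma}

\begin{proof}
(i) Adding the convexity inequality $H_j(x^k+td^k)\le H_j(x^k)+t\,(H_j(p^k)-H_j(x^k))$ to \eqref{eq:test}, we get
$$\frac{F_j(x^k+td^k)-F_j(x^k)}{t}\le\psi_{x^k}(p^k)+\frac\gamma2\|d^k\|^2=\theta_k+(\alpha\gamma-1)\frac{\|d^k\|^2}{2\alpha}.$$
By \eqref{eq:dtheta}, the last expression lies between $\theta_k$ and $(2-\alpha\gamma)\theta_k$, so it is at most $\sigma\theta_k$.

(ii) Put $z:=x^k+td^k$. The failure of \eqref{eq:test} and the gradient inequality at $z$ give
$$t\frac\gamma2\|d^k\|^2<G_j(z)-G_j(x^k)-t\nabla G_j(x^k)^\top d^k\le t\big(\nabla G_j(z)-\nabla G_j(x^k)\big)^\top d^k.$$
Now apply the Cauchy--Schwarz inequality.
\end{proof}

Observe that {\it a trial step is rejected only if some index fails at it}. For Steps~3.1 and~3.3 this is the rule itself, and for Step~3.2 it follows from item~(i), because $\theta_k\le0$. We can now recover \cite[Theorem~3.2]{BMPS}.

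\begin{theorem}\label{thm:well}
Every line search of the MPG algorithm is finite, and termination occurs at $x^k$ precisely when $x^k$ is weakly Pareto optimal.
\end{theorem}

\begin{proof}
If $\theta_k=0$, then $p^k=x^k$ and \eqref{eq:key} reads $\psi_{x^k}\ge0$, so $x^k$ is weakly Pareto optimal by \eqref{eq:minor}. If $\theta_k<0$, then $d^k\ne0$, so by Lemma~\ref{lem:test}(ii) and the continuity of the gradients every index passes at all small $t>0$. Such steps are not rejected, and the line search is finite because $\tau_2<1$. By Lemma~\ref{lem:test}(i), such steps also decrease every $F_j$ strictly, so $x^k$ is not weakly Pareto optimal.
\end{proof}

\section{Asymptotic convergence analysis}\label{sec:conv}

In view of Theorem~\ref{thm:well}, only infinite runs remain to be studied. Let $S:=F_1+\cdots+F_m$. If $t_k$ is accepted in Step~3.2, then $j_k^*$ passes at $t_k$ and no objective increases. If it is accepted in Step~3.3, then all indices pass at $t_k$. In both cases Lemma~\ref{lem:test}(i) gives
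\begin{equation}\label{eq:descent}
F(x^{k+1})\preceq F(x^k)\qquad\text{and}\qquad S(x^{k+1})\le S(x^k)+\sigma t_k\theta_k.
\end{equation}
The only further hypothesis is the completeness condition used in \cite{BMPS}.

\vspace{8pt}
\noindent{\bf Assumption (A1):} {\it Whenever $\{y^k\}\subset\dom(F)$ satisfies $F(y^{k+1})\preceq F(y^k)$ for all $k$, some $y\in\dom(F)$ satisfies $F(y)\preceq F(y^k)$ for all $k$.}
\vspace{8pt}

\begin{theorem}\label{thm:main}
Under Assumption~(A1), every infinite sequence $\{x^k\}$ produced by the MPG algorithm converges to a weakly Pareto optimal point of \eqref{eq:prob}.
\end{theorem}

\begin{proof}
{\it The iterates converge.} By \eqref{eq:descent} and (A1), the set $\Omega:=\{y\mid F(y)\preceq F(x^k)\ \forall k\in\NN\}$ is nonempty, and so $S(x^k)$ decreases to a finite limit $S_*$. Let $y\in\Omega$. Then $\psi_{x^k}(y)\le0$ by \eqref{eq:minor}. Hence the convexity of $\|\cdot\|^2$ and \eqref{eq:key} with $u=y$ give
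$$\|x^{k+1}-y\|^2\le(1-t_k)\|x^k-y\|^2+t_k\|p^k-y\|^2\le\|x^k-y\|^2-2\alpha t_k\theta_k.$$
Adding $2\alpha/\sigma$ times the second inequality in \eqref{eq:descent}, we see that
$$E_k(y):=\|x^k-y\|^2+\frac{2\alpha}{\sigma}\big(S(x^k)-S_*\big)$$
is nonincreasing in $k$. Thus $\{x^k\}$ is bounded and has a cluster point $\bar x$. Each $F_j$ is lower semicontinuous and nonincreasing along the iterates, so $\bar x\in\Omega$. The sequence $E_k(\bar x)$ is therefore nonincreasing, and it tends to zero along a subsequence. Consequently $E_k(\bar x)\to0$ and $x^k\to\bar x$.

\smallskip
{\it The points $p^k$ have the same limit.} If $t_k=1$, then $d^k=x^{k+1}-x^k$, and we put $z^k:=x^k$. Otherwise put $z^k:=x^k+td^k$, where $t\le t_k/\tau_1$ is the last rejected step; some index fails at this $t$. For every $k$ we have $\|z^k-x^k\|\le\|x^{k+1}-x^k\|/\tau_1$, so $z^k\to\bar x$. By Lemma~\ref{lem:test}(ii) and the continuity of the gradients,
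$$\|p^k-x^k\|\le\|x^{k+1}-x^k\|+\frac2\gamma\max_j\|\nabla G_j(z^k)-\nabla G_j(x^k)\|\longrightarrow0.$$

\smallskip
{\it The limit is weakly Pareto optimal.} Let $u\in\dom(F)$. Using \eqref{eq:key} together with $\theta_k\ge\psi_{x^k}(p^k)$, and then \eqref{eq:max}, we obtain
\begin{align*}
\frac{\|p^k-u\|^2-\|x^k-u\|^2}{2\alpha}&\le\psi_{x^k}(u)-\psi_{x^k}(p^k)\\
&\le\max_j\left(\nabla G_j(x^k)^\top(u-p^k)+H_j(u)-H_j(p^k)\right).
\end{align*}
The left-hand side tends to zero. Since $\liminf_kH_j(p^k)\ge H_j(\bar x)$ for each $j$, the upper limit of the right-hand side is at most $\psi_{\bar x}(u)$. By \eqref{eq:minor}, we conclude that $0\le\psi_{\bar x}(u)\le\max_j\,(F_j(u)-F_j(\bar x))$.
\end{proof}

\begin{remark}
Assumption~(A1) served only to make $\Omega$ nonempty, and every cluster point of $\{x^k\}$ lies in $\Omega$. Without (A1), therefore, an infinite run either converges to a weakly Pareto optimal point or satisfies $\|x^k\|\to\infty$.
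\end{remark}

\begin{remark}\label{rem:example}
The map $p_\alpha$ need not be continuous under the hypotheses of Theorem~\ref{thm:main}. Take $n=m=2$, $\alpha=1$, $G_1=H_2=0$, and $G_2(a,b)=(b-1)^2/4$. Let $H_1(a,b)=a^2/b$ for $b>0$, with $H_1(0,0)=0$ and $H_1=+\infty$ elsewhere. This is the standard example of a lower semicontinuous convex function that is discontinuous on its domain; see \cite[Section~10]{Roc70}. Assumption~(A1) holds because $(0,1)$ minimizes both objectives.

At the origin, $\psi_0\ge H_1\ge0$, so $p_\alpha(0)=0$. Now let $x=(s,s^2)$ with $0<s\le1/2$. The second term of the maximum defining $\psi_x$, plus $\frac12\|\cdot-x\|^2$, is minimized at $p=(s,(1+s^2)/2)$. At $p$, that term equals $-(1-s^2)^2/4\ge-1/4$, while the first equals $2s^2/(1+s^2)-1\le-1/2$. Hence $p_\alpha(x)=p$. As $s\to0$, we have $x\to0$ but $p_\alpha(x)\to(0,1/2)$.
\end{remark}

\section{Iteration-complexity bound}\label{sec:compl}

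Since \eqref{eq:descent} is already expressed through the optimality measure $\theta_k$, the bound of \cite[Theorem~5.4]{BMPS} requires only a lower bound on the step sizes. We obtain it as in that paper, from the following condition.

\vspace{8pt}
\noindent{\bf Assumption (A2):} {\it The gradients $\nabla G_1,\ldots,\nabla G_m$ are Lipschitz continuous, and $L>0$ is a Lipschitz constant for all of them.}
\vspace{8pt}

\begin{theorem}
Assume (A1) and (A2), and put $t_{\min}:=\min\{1,\tau_1\gamma/L\}$ and $S_*:=\inf_kS(x^k)>-\infty$. For every $\varepsilon>0$, the MPG algorithm reaches an iterate $x^N$ with $|\theta_\alpha(x^N)|\le\varepsilon$ and
$$N\le\frac{S(x^0)-S_*}{\sigma\,t_{\min}\,\varepsilon}.$$
\end{theorem}

\begin{proof}
The descent lemma \cite[Proposition~A.24]{Ber99} states that $G_j(x+v)\le G_j(x)+\nabla G_j(x)^\top v+\frac L2\|v\|^2$ for all $x$ and $v$. So every index passes at any trial step $t\le\gamma/L$. Only larger steps can be rejected, whence $t_k\ge t_{\min}$. If $|\theta_k|>\varepsilon$ for all $k<N$, then \eqref{eq:descent} gives $N\sigma t_{\min}\varepsilon\le S(x^0)-S(x^N)\le S(x^0)-S_*$.
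\end{proof}

The factor $1/\sigma=\max\{1,1/(2-\alpha\gamma)\}$ replaces the factor $1+1/(2-\alpha\gamma)$ obtained in \cite{BMPS}.

\section{Conclusion}\label{sec:concl}

The convergence of the MPG algorithm comes from three uses of the three-point inequality \eqref{eq:key}. At the current iterate, it turns the test on $G_j$ into sufficient decrease of $F_j$. At a point that dominates all iterates, it yields a monotone sequence that forces convergence. At an arbitrary point, once the rejected steps have shown that $p^k-x^k\to0$, it certifies that the limit is weakly Pareto optimal. Of the functions $H_j$, the argument uses only convexity and lower semicontinuity. The rule for selecting $j_k^*$ plays no role, so the results hold for any choice of the index that is tested first.

\end{document}
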